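\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\ii}{\imath}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Correlated Random Coefficient Distributions in Short Panels with Selection on the Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a short linear panel with $p$ correlated random coefficients in which the errors may depend on both the regressors and the coefficients. Serial dependence is unrestricted and there are no instruments, so deconvolution is not available. Suppose that the dependence operates through a latent variable with finitely many values, such as a group label or a coarse signal of past and future shocks. We show that $T=p+1$ effective periods then identify the joint distribution of regressors, coefficients and errors, however many values the latent variable takes. The result requires continuous regressors, an analyticity condition on the errors, and a nondegeneracy condition that holds generically. The number of values is also identified.

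We then allow $q$ continuous dimensions of dependence, which covers interactive effects and unit-specific variance components, and drop nondegeneracy. For every full-rank design, discrete or continuous, we compute the exact worst-case diameter of the identified set. With continuous regressors, the model is point identified if and only if $T>p+2q$. A minimum distance procedure gives a consistent estimator of the coefficient distribution and confidence bands that are valid in finite samples.
\end{abstract}

\section{Introduction}

Individuals respond differently to the same change in their circumstances, and the changes they experience are related to how they respond. The correlated random coefficient (CRC) panel model captures both facts. \citet{Chamberlain1992} identifies the mean coefficient in the \emph{regular} design, in which there are more effective periods $T$ than coefficients $p$, and \citet{GrahamPowell2012} treat the \emph{irregular} design $T=p$. \citet{ArellanoBonhomme2012} recover the whole coefficient distribution by restricting the serial dependence of the errors. \citet{BP2026a} leave serial dependence free, and require instead that the errors be independent of the regressors and the coefficients.

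Both distributional results rest on deconvolution, so both need errors that are independent of the coefficients given the regressors. This fails if households with large elasticities also face large shocks. The assumption of \citet{BP2026a} fails, in addition, if groups of households follow different trends that are related to their regressors, or if regressors react to shocks. This paper shows that the coefficient distribution can be identified in all of these situations, still without any restriction on serial dependence.

The outcome equation is
\begin{equation}\label{eq:model}
Y_i=X_i\beta_i+D_i,\qquad Y_i,D_i\in\R^T,\quad X_i\in\R^{T\times p},\quad \beta_i\in\R^p,
\end{equation}
for $i=1,\dots,n$ and fixed $T\ge p\ge1$. The pair $(X_i,Y_i)$ is observed, and the dependence between $\beta_i$ and $X_i$ is not modeled. The target is $F_\beta$, the distribution of $\beta_i$. Our arguments deliver the joint distribution of $(X_i,\beta_i,D_i)$.

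In our first result, the errors are related to $(X_i,\beta_i)$ through a latent type with finitely many values. Each type has its own unknown error distribution on $\R^T$ and its own unknown distribution of $(X_i,\beta_i)$. Since $\E[D_i\mid X_i]$ may vary with $X_i$, even the usual moment conditions for the mean coefficient fail. Theorem~\ref{thm:types} shows that the model is nevertheless generically identified in \emph{every} regular design with continuous regressors. The required number of periods does not grow with the number of types, and no bound on that number is needed. Three waves suffice for an individual intercept and one random slope, which is the design of the application in \citet{BP2026a}.

Our second result determines what can be guaranteed without a genericity condition. We define a dimension $q$ of the dependence between $D_i$ and $(X_i,\beta_i)$. It is zero under independence, and each factor or Gaussian variance component with an endogenous loading adds at most one. Theorem~\ref{thm:dim} gives the largest possible diameter of the identified set for any full-rank design. For continuous regressors it reduces to the necessary and sufficient order condition $T>p+2q$. Theorem~\ref{thm:scale} covers a case outside both models: a unit-specific volatility that multiplies an unknown non-Gaussian error process. There, $T\ge p+2$ suffices.

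These restrictions are preserved under weak limits. We use this to obtain a consistent estimator of $F_\beta$ and finite-sample confidence bands, with no smoothing and no division by an estimated characteristic function.

Relative to \citet{BP2026a}, we add an analyticity or tail condition on the errors, and we do not cover their stayer argument. In return we drop independence, as well as their nonvanishing, integrability and directional support conditions. Our model and that of \citet{ArellanoBonhomme2012} are not nested, because their error distribution may vary freely with $X_i$. Among recent contributions, \citet{BP2026b} identify coefficient moments that do not vary with the regressors. \citet{SongLeeNg2026} let coefficients depend on the parameters of the error covariance. They assume Gaussian errors, finitely supported covariance parameters, and independence between all heterogeneity and the regressors. Under unrestricted feedback even the mean coefficient is not point identified \citep{Chamberlain2022,Lee2026}. Theorem~\ref{thm:types} shows that feedback through a finite signal is different.

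Our results also bear on latent group and factor models. Nonparametric panel mixtures are usually identified from conditional independence or a Markov property \citep{HallZhou2003,KasaharaShimotsu2009}, and we assume neither. The closest mixture result is that of \citet{KitamuraLaage2018}, who use covariate variation and allow the mixing weights to depend on the covariates. Their regression function is nonrandom within a type, whereas here each type carries an unknown coefficient distribution that may change with $X_i$. \citet{BonhommeManresa2015} study grouped time effects in long panels, and \citet{AhnLeeSchmidt2013} study interactive effects in short panels with common slopes.

Two of our arguments have mathematical antecedents. Lemma~\ref{lem:lines} is a relative of Hurwitz's theorem that a separately rational function is rational \citep[see][]{BochnerMartin1948}. The dimension counts behind Theorems~\ref{thm:dim} and~\ref{thm:scale} were suggested by a lemma of \citet{Huang1999}, by which a nonzero analytic multiple of $x'\xi$ cannot be a short sum of products $a(x)b(\xi)$. Neither result is used in the proofs.

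Section~\ref{sec:model} sets out the model. Section~\ref{sec:id} contains the identification results and examples, Section~\ref{sec:est} treats estimation and inference, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app}.

\subsubsection*{Notation}

We write $\ii=\sqrt{-1}$ and $\col(x)$ for the column space of $x$. For $x\in\R^{T\times p}$ of rank $p$, $Q_x=I_T-x(x'x)^{-1}x'$ is the projector onto $\ker x'$. The distribution of $X_i$ is $F_X$, and $d_{TV}(P,\wt P)=\sup_B|P(B)-\wt P(B)|$. ``Almost every'' refers to $F_X$ for $x$ and to Lebesgue measure for all other arguments. Conditional expectations are computed from regular conditional distributions.

Polynomials have complex coefficients, and $\Cx(\xi)$ is the field of rational functions of $\xi$. We use two classical facts. A nonzero polynomial vanishes only on a Lebesgue null set. If polynomials $R_1,\dots,R_m$ have pairwise nonconstant differences, and polynomials $a_1,\dots,a_m$ satisfy $\sum_l a_le^{R_l}=0$ on a nonempty open set, then every $a_l$ is zero. We refer to the second fact as \emph{independence of exponentials}.

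\section{Model}\label{sec:model}

Equation \eqref{eq:model} results from first-differencing
\[
y_{it}=\alpha_i+x_{it}'\beta_i+u_{it},\qquad t=0,\dots,T,
\]
so that $D_i$ collects the differenced errors and $\alpha_i$ is unrestricted. We do not center $D_i$, which therefore absorbs any time effects.\footnote{\citet{BP2026a} write the error as $W_iD_i$ with $W_i$ observed. Our assumptions and identification results can be read conditionally on $W_i$, with $W_iD_i$ in the role of the error.}

A \emph{structure} is a joint distribution $P$ of $(X_i,\beta_i,D_i)$. Two structures are \emph{observationally equivalent} if they imply the same distribution of $(X_i,Y_i)$. Some restriction is needed, since $(\beta_i+h(X_i),\,D_i-X_ih(X_i))$ generates the same data for any function $h$. We consider two main restrictions, which are used separately.

\begin{assumption}[Latent types]\label{as:types}
There is a latent variable $G_i\in\{1,\dots,r\}$, $r<\infty$, taking each value with positive probability, such that (i) $D_i$ is independent of $(X_i,\beta_i)$ given $G_i$; and (ii) each $\varphi_g(\xi)=\E[e^{\ii\xi'D_i}\mid G_i=g]$ is real analytic on $\R^T\setminus\{0\}$.
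\end{assumption}

For $r=1$, part (i) is the independence assumption of \citet{BP2026a}. Part (ii) holds if $D_i$ has an exponential moment. It also holds for some heavy-tailed distributions, such as the multivariate Student. The functions $\varphi_g$ may have zeros, and neither $D_i$ nor $\beta_i$ needs a density.

\begin{remark}[Interpretation of the types]
A type may be a group with its own time effects, volatility and error dynamics, where group membership is arbitrarily related to $(X_i,\beta_i)$. It may also be a finite-valued signal of the realized error path, such as the list of periods in which the unit suffers a bad shock. Part (i) holds if $(X_i,\beta_i)$ is any function of that signal and of variables independent of $(D_i,G_i)$. The signal may concern past, current or future errors, so feedback, simultaneity and anticipation are all allowed. The econometrician does not know what the signal is.
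\end{remark}

The second restriction allows continuous heterogeneity. For $s\in\R^T$, define the tilted conditional mean of the errors,
\[
m_i(s)=\frac{\E[D_ie^{s'D_i}\mid X_i,\beta_i]}{\E[e^{s'D_i}\mid X_i,\beta_i]}.
\]

\begin{assumption}[Dependence of dimension $q$]\label{as:dim}
There is $c>0$ such that (i) $\E[e^{c\|D_i\|}\mid X_i]<\infty$ a.s.; and (ii) for each $s$ with $\|s\|<c$, $m_i(s)$ lies a.s.\ in a nonrandom affine subspace $L(s)\subseteq\R^T$ of dimension at most $q$.
\end{assumption}

The subspaces $L(s)$ are unknown. At $s=0$, part (ii) says that $\E[D_i\mid X_i,\beta_i]$ has a $q$-factor structure. The assumption asks the same of every small tilt, with factors that may change with the tilt. Since $m_i$ is the gradient of the conditional cumulant generating function, $q=0$ means that $D_i$ is independent of $(X_i,\beta_i)$. With $r$ types and exponential moments, $m_i(s)$ is a convex combination of $r$ nonrandom vectors, so the assumption holds with $q=r-1$. Example~\ref{ex:factors} gives cases with continuous heterogeneity.

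\section{Identification}\label{sec:id}

We first describe the argument under Assumption~\ref{as:types}. Let
\[
\psi_g(x,u)=\E\big[1\{G_i=g\}e^{\ii u'\beta_i}\mid X_i=x\big],
\]
and stack the $\psi_g$ and the $\varphi_g$ in $r$-vectors $\psi$ and $\varphi$. Then
\begin{align}
\E[e^{\ii u'\beta_i+\ii\xi'D_i}\mid X_i=x]&=\psi(x,u)'\varphi(\xi),\label{eq:joint}\\
\E[e^{\ii\xi'Y_i}\mid X_i=x]&=\psi(x,x'\xi)'\varphi(\xi).\label{eq:obs}
\end{align}
The data reveal \eqref{eq:joint} only where $u=x'\xi$, and the task is to recover it everywhere.

With one type, \citet{BP2026a} obtain the error distribution from the frequencies with $x'\xi=0$, and then divide. With several types, both steps break down. Those frequencies give a mixture whose weights change with $x$, and \eqref{eq:obs} has no common factor to divide by.

We use instead all the parallel sets $\{\xi:x'\xi=u\}$. On each of them, \eqref{eq:obs} is a linear combination of the $\varphi_g$ with constant coefficients. If two structures fit the data, their error characteristic functions are therefore linearly dependent along a large family of lines. We show that any such dependence comes from a global linear relation with \emph{polynomial} coefficients. Once polynomial relations are excluded, identification follows.

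\subsection{Identification with latent types}

\begin{assumption}[Regular continuous design]\label{as:design}
$T>p$, and $X_i$ has a Lebesgue density on $\R^{T\times p}$.
\end{assumption}

The support of $X_i$ may be bounded and arbitrarily small.

\begin{assumption}[Nondegeneracy]\label{as:nd}
(i) If polynomials $a_g(\xi)$ satisfy $\sum_ga_g(\xi)\varphi_g(\xi)=0$ for all $\xi$, then they are all zero. (ii) If polynomials $a_g(x,u)$ satisfy $\sum_ga_g(x,u)\psi_g(x,u)=0$ for almost every $(x,u)$, then they are all zero.
\end{assumption}

Part (i) requires the types to differ in their errors. It excludes an exact linear differential equation with constant coefficients linking the $r$ error distributions. Part (ii) requires the types to differ in $(X_i,\beta_i)$, which they may do through the regressors alone or through the coefficients alone. Under Assumption~\ref{as:design}, both parts are automatic when $r=1$.

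\begin{thm}\label{thm:types}
Let $P$ satisfy Assumptions~\ref{as:types}, \ref{as:design} and \ref{as:nd}(ii) with $r$ types. Let $\wt P$ be an observationally equivalent structure that satisfies Assumption~\ref{as:types} with $\wt r$ types.
\begin{enumerate}
\item[(a)] If $\wt P$ satisfies Assumption~\ref{as:nd}(i), then $\wt P=P$.
\item[(b)] If $P$ satisfies Assumption~\ref{as:nd}(i) and $\wt r\le r$, then $\wt P=P$ and $\wt r=r$.
\end{enumerate}
In particular, under Assumptions~\ref{as:types}, \ref{as:design} and \ref{as:nd}, the joint distribution of $(X_i,\beta_i,D_i)$ and the number of types are point identified, without any upper bound on that number.
\end{thm}

\begin{proof} See Section~\ref{app:types}. \end{proof}

Part (b) places no nondegeneracy condition on the competing structure, so Assumption~\ref{as:nd} need not be imposed in estimation. The theorem does not claim that the individual $\varphi_g$ are identified. As in \citet{HenryKitamuraSalanie2014}, they may be determined only up to a linear recombination, which does not affect \eqref{eq:joint}.

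The next result shows that Assumption~\ref{as:nd} is generic, whatever the shapes of the type-specific distributions.

\begin{prop}\label{prop:generic}
Take any structure satisfying Assumptions~\ref{as:types} and \ref{as:design}, and replace $(\beta_i,D_i)$ by $(\beta_i+\gamma_{G_i},D_i+\mu_{G_i})$. Choose the vectors $\gamma_g\in\R^p$ and $\mu_g\in\R^T$ in the order $g=1,\dots,r$. The new structure satisfies Assumption~\ref{as:nd} provided that, at step $g$, each of $\gamma_g$ and $\mu_g$ avoids a set of at most $g-1$ points determined by the earlier choices.
\end{prop}

\begin{proof} See Section~\ref{app:generic}. \end{proof}

\subsection{Identification with continuous heterogeneity}

We now drop nondegeneracy and allow any design. Fix $F_X$ with $\rank(X_i)=p$ a.s. For a linear subspace $V\subseteq\R^T$, let
\[
\omega(V)=\Pr\big(\col(X_i)\cap V\neq\{0\}\big).
\]
This is the share of units for which some change in $\beta_i$ can be offset by moving $D_i$ within $V$. Let $\delta_q$ be the supremum of $d_{TV}(P,\wt P)$ over observationally equivalent pairs that have regressor distribution $F_X$ and satisfy Assumption~\ref{as:dim}. The model is point identified at every structure if and only if $\delta_q=0$.

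\begin{thm}\label{thm:dim}
For every $q\ge0$ and every such $F_X$,
\[
\delta_q=
\begin{cases}
1,&\text{if $\omega(V)=1$ for some $V$ with $\dim V\le 2q+1$},\\[0.3em]
\displaystyle\sup_{\dim V\le 2q}\omega(V),&\text{otherwise}.
\end{cases}
\]
The value is the same if the distance is measured between the marginal distributions of $\beta_i$, and also if $\beta_i$ is required to have a density.
\end{thm}

\begin{cor}\label{cor:order}
If $X_i$ has a Lebesgue density, then $F_\beta$ is point identified at every structure satisfying Assumption~\ref{as:dim} if and only if $T>p+2q$. In that case the joint distribution of $(X_i,\beta_i,D_i)$ is identified too.
\end{cor}

\begin{proof} See Section~\ref{app:dim}. \end{proof}

The lower bound in Theorem~\ref{thm:dim} uses only additive factors. So letting the whole shape of the error distribution depend on $(X_i,\beta_i)$ costs no more, in the worst case, than letting its mean do so. For at most $r$ types with exponential moments, Corollary~\ref{cor:order} shows that Assumption~\ref{as:nd} can be dropped once $T\ge p+2r-1$.

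\begin{remark}[Irregular designs]
For $q=0$ the order condition is $T>p$. The failure at $T=p$ is consistent with the stayer argument of \citet{BP2026a}, which needs the coefficient term to vanish as $X_i$ approaches singularity. We impose no such continuity, and the alternative structure in our proof shifts $\beta_i$ by $X_i^{-1}v_0$ for a fixed vector $v_0$.
\end{remark}

\subsection{Identification with unit-specific volatility}

Suppose that $D_i=\sigma_i\varepsilon_i$. The vector $\varepsilon_i$ has an unknown distribution and is independent of $(X_i,\beta_i,\sigma_i)$, while the scalar $\sigma_i$ depends arbitrarily on $(X_i,\beta_i)$. If $\sigma_i$ is continuous and $\varepsilon_i$ is not Gaussian, the preceding results need not apply. However, when the moments exist,
\[
\E[(s'D_i)^j\mid X_i,\beta_i]=\E[\sigma_i^j\mid X_i,\beta_i]\;\E[(s'\varepsilon_i)^j]
\]
is a multiple of one fixed polynomial in $s$. The next assumption therefore holds with $r=1$. It holds with general $r$ if $\varepsilon_i$ is independent of $(X_i,\beta_i,\sigma_i)$ given a type with $r$ values.

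\begin{assumption}\label{as:scale}
For an integer $K\ge1$, $\E[\|\beta_i\|^K+\|D_i\|^K\mid X_i]<\infty$ a.s. For each $1\le j\le K$, the polynomial $s\mapsto\E[(s'D_i)^j\mid X_i,\beta_i]$ lies a.s.\ in a nonrandom linear space of dimension at most $r$.
\end{assumption}

\begin{thm}\label{thm:scale}
Let Assumptions~\ref{as:design} and \ref{as:scale} hold with $T\ge p+2r$. Then all joint moments of $(\beta_i,D_i)$ given $X_i$ up to order $K$ are point identified. If Assumption~\ref{as:scale} holds for every $K$ and $(\beta_i,D_i)$ has an exponential moment given $X_i$, then the structure is point identified. For $r=1$, the condition $T\ge p+2$ cannot be weakened.
\end{thm}

\begin{proof} See Section~\ref{app:scale}. \end{proof}

\subsection{Examples}

\begin{example}[Selection on a signal of the errors]\label{ex:signal}
Let $D_i$ have an exponential moment and a real analytic density $f$. Partition $\R^T$ into Borel sets $C_1,\dots,C_r$ with nonempty interiors, and set $G_i=g$ when $D_i\in C_g$. Let $(X_i,\beta_i)$ depend on $D_i$ only through $G_i$. For instance, with $(T,p)=(2,1)$, the second change in expenditure may react to whether the first error fell below an unknown threshold.

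Assumption~\ref{as:nd}(i) always holds here. A relation $\sum_ga_g\varphi_g=0$ means that $\sum_ga_g(\ii\partial)(f1_{C_g})/\Pr(G_i=g)=0$ in the sense of distributions. Hence $a_g(\ii\partial)f=0$ on the interior of $C_g$, and so everywhere by analyticity. Thus $a_g(\xi)\E[e^{\ii\xi'D_i}]=0$ for all $\xi$, which gives $a_g=0$.

Assumption~\ref{as:nd}(ii) holds, for example, if the distributions of $(X_i,\beta_i)$ given $G_i$ are distinct nonsingular normals. Multiplying $\psi_g$ by the density of $X_i$ then gives the exponential of a quadratic in $(x,u)$, and independence of exponentials applies. Theorem~\ref{thm:types} identifies $F_\beta$ for any $T>p$, without knowledge of $f$, of the partition, or of normality.
\end{example}

\begin{example}[The role of polynomial relations]\label{ex:fail}
Let $p=1$, and let $X_i$ satisfy Assumption~\ref{as:design}. Under $P$, let $\beta_i,D_{i1},\dots,D_{iT}$ be independent standard logistic variables, independent of $X_i$. Write $\ell$ for their density and $\rho=\ell'/\ell$, so that $|\rho|\le1$. Under $\wt P$, let the density of $(\beta_i,D_i)$ given $X_i=x$ be
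\[
\ell(b)\prod_t\ell(d_t)\Big\{1+\epsilon(x)\Big[\rho(b)-\sum_tx_t\rho(d_t)\Big]\Big\},\qquad \epsilon(x)=\frac{\epsilon_0}{1+\|x\|},
\]
for small $\epsilon_0>0$. At $d=y-xb$, the added term is $\epsilon(x)$ times the derivative in $b$ of $\ell(b)\prod_t\ell(y_t-x_tb)$. It integrates to zero over $b$, so the two structures are observationally equivalent. Yet the density of $\beta_i$ changes by $\E[\epsilon(X_i)]\ell'(b)$.

Under $\wt P$, the density of $D_i$ given $(X_i,\beta_i)$ has the form $\prod_t\ell(d_t)\{1+\sum_tw_t\rho(d_t)\}$ with $w$ uniformly small. Such a density is a mixture of the $T+1$ densities in which $w$ is a vertex $w^g$ of a small simplex around the origin. Their characteristic functions are $(1-\ii\xi'w^g)\varphi_D(\xi)$, where $\varphi_D$ is the error characteristic function under $P$. These are linearly independent over $\Cx$, but they violate Assumption~\ref{as:nd}(i). So ordinary linear independence would not be enough in Theorem~\ref{thm:types}(a), however large $T$ is.
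\end{example}

\begin{example}[Factors, variance components and event counts]\label{ex:factors}
Let $A_i\in\R^q$ be latent and arbitrarily related to $(X_i,\beta_i)$. Suppose that Assumption~\ref{as:dim}(i) holds and that
\[
\log\E[e^{s'D_i}\mid A_i,X_i,\beta_i]=\kappa_0(s)+\sum_{l=1}^qA_{il}\kappa_l(s)
\]
for unknown smooth functions $\kappa_l$. Then $m_i(s)$ is a weighted average of points in $\nabla\kappa_0(s)+\operatorname{span}\{\nabla\kappa_1(s),\dots,\nabla\kappa_q(s)\}$, so Assumption~\ref{as:dim} holds. A linear $\kappa_l$ is an interactive effect. A quadratic $\kappa_l$ is a Gaussian component with unit-specific variance and unknown autocovariances. If $A_{il}$ counts events whose effects on the error path are i.i.d., then $\kappa_l$ is the cumulant generating function of one such effect. The terms can be combined freely.
\end{example}

\begin{example}[Staggered adoption]
Let $p=1$, and let a binary treatment start at date $t\in\{1,\dots,T\}$ with probability $\pi_t>0$. Then $X_i$ is the $t$th coordinate vector with probability $\pi_t$. A subspace of dimension $k$ contains at most $k$ coordinate vectors. Hence $\delta_q=1$ if $T\le2q+1$, and otherwise $\delta_q$ is the combined share of the $2q$ largest cohorts. With equal cohorts and $T>2q+1$, every probability $\Pr(\beta_i\in B)$ is identified to within $2q/T$, and this bound cannot be improved.
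\end{example}

\section{Estimation of $F_\beta$}\label{sec:est}

Let the sample be i.i.d.\ from a structure $P_0$. Fix constants $c,C>0$, and consider structures with
\begin{equation}\label{eq:bound}
\E\big[\|X_i\|+\|\beta_i\|+e^{c\|D_i\|}\big]\le C.
\end{equation}
Let $\mathcal K$ consist either of all such structures that satisfy Assumption~\ref{as:types} with at most $r$ types, or of all that satisfy Assumption~\ref{as:dim} with the constants $c$ and $q$. No density, smoothness or nondegeneracy condition is imposed on $\mathcal K$.

Let $\phi_P$ be the characteristic function of $(X_i,Y_i)$ under $P$, let $\widehat\phi_n$ be its sample analog, and let $\nu$ be the standard normal distribution on $\R^{Tp+T}$. Define
\[
d_n(P)=\Big(\int|\widehat\phi_n-\phi_P|^2\,d\nu\Big)^{1/2},\qquad \widehat P_n\in\arg\min_{P\in\mathcal K}d_n(P),
\]
and
\[
\mathcal C_n(\alpha)=\Big\{P\in\mathcal K:\ \sqrt n\,d_n(P)\le1+\sqrt{2\log(1/\alpha)}\Big\}.
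\]
This follows the minimum distance approach of \citet{BeranMillar1994}, and the critical value is of the kind used for kernel discrepancies \citep{Gretton2012}. What is specific to our model is that $\mathcal K$ is compact and that Section~\ref{sec:id} gives uniqueness within it.

\begin{thm}\label{thm:est}
Let $P_0\in\mathcal K$.
\begin{enumerate}
\item[(a)] $\widehat P_n$ exists, and $\Pr(P_0\in\mathcal C_n(\alpha))\ge1-\alpha$ for all $n$ and $\alpha\in(0,1)$.
\item[(b)] Suppose that no other member of $\mathcal K$ is observationally equivalent to $P_0$, and that the distribution function $F_\beta^{P_0}$ is continuous. Then, almost surely,
\[
\sup_{P\in\mathcal C_n(\alpha)\cup\{\widehat P_n\}}\ \sup_b\big|F^P_\beta(b)-F^{P_0}_\beta(b)\big|\to0.
\]
\item[(c)] Suppose that $P_0$ satisfies Assumptions~\ref{as:types}, \ref{as:design} and \ref{as:nd} with $r_0$ types. Let $\widehat r_n$ be the smallest $r$ for which the model with at most $r$ types has $\mathcal C_n(n^{-2})\ne\emptyset$. Then, almost surely, $\widehat r_n=r_0$ for all large $n$.
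\end{enumerate}
\end{thm}

\begin{proof} See Section~\ref{app:est}. \end{proof}

The lower and upper envelopes of $F_\beta^P$ over $\mathcal C_n(\alpha)$ form a uniform confidence band, whose coverage does not depend on identification. The uniqueness condition in (b) is supplied by Theorem~\ref{thm:types}(b) or by Corollary~\ref{cor:order}. Parts (b) and (c) together give a consistent estimator when the number of types is unknown.

\section{Conclusion}\label{sec:concl}

The distribution of correlated random coefficients can be identified in a short panel without independent errors and without restrictions on their dynamics. If dependence runs through finitely many latent types, every regular continuous design generically identifies the full joint distribution. If it has $q$ dimensions and nothing generic is assumed, continuous designs need exactly $T>p+2q$, and the worst-case loss in any other design can be computed from the regressors alone.

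We have not derived convergence rates, or an algorithm for the infinite-dimensional minimization in Section~\ref{sec:est}. Rates will depend on how close the structure is to a polynomial relation such as the one in Example~\ref{ex:fail}. Quantifying that dependence is a natural next step.

\appendix
\section{Proofs}\label{app}

We omit the subscript $i$. Objects with a tilde belong to $\wt P$.

\subsection{Proof of Theorem~\ref{thm:types}}\label{app:types}

Since $T\ge2$, the set $\mathcal O=\R^T\setminus\{0\}$ is connected. The complex-valued real analytic functions on $\mathcal O$ therefore form an integral domain, whose field of fractions is a vector space over $\Cx(\xi)$. Assumption~\ref{as:nd}(i) is linear independence in this space. The following lemma says that such independence survives restriction to almost every line.

\begin{lem}\label{lem:lines}
Let $\chi_1,\dots,\chi_m$ be real analytic on $\mathcal O$ and linearly independent over $\Cx(\xi)$, and let $\xi_0\in\mathcal O$. For every $d\ge0$ there is a nonzero polynomial $\pi_d$ on $\R^T$ with the following property. If $\pi_d(v)\ne0$, and polynomials $b_j(t)$ of degree at most $d$ satisfy $\sum_jb_j(t)\chi_j(\xi_0+tv)=0$ for all small $t$, then every $b_j$ is zero.
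\end{lem}

\begin{proof}
Write $\chi_j(\xi_0+v)=\sum_{k\ge0}H_{j,k}(v)$ for small $v$, where $H_{j,k}$ is a homogeneous polynomial of degree $k$. Set $H_{j,k}=0$ for $k<0$. Consider the matrix with rows $k\ge0$, columns $(j,l)$ for $1\le j\le m$ and $0\le l\le d$, and entries $H_{j,k-l}(v)$. Column $(j,l)$ lists the Taylor coefficients of $t\mapsto t^l\chi_j(\xi_0+tv)$. If some minor of order $m(d+1)$ is a nonzero polynomial in $v$, we take it as $\pi_d$.

Suppose that there is no such minor. Then the columns are dependent over $\Cx(v)$, so there are polynomials $c_{j,l}(v)$, not all zero, with
\[
\sum_{j,l}c_{j,l}(v)H_{j,k-l}(v)=0\qquad\text{for all }k.
\]
For an integer $e$, let $c^*_{j,l}$ be the homogeneous part of $c_{j,l}$ of degree $e+l$. Choose $e$ so that some $c^*_{j,l}$ is nonzero. The part of degree $e+k$ of the $k$th equation is $\sum_{j,l}c^*_{j,l}H_{j,k-l}=0$. Summing over $k$ gives, for small $v$,
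\[
\sum_j\Big(\sum_lc^*_{j,l}(v)\Big)\chi_j(\xi_0+v)=0.
\]
For fixed $j$ the terms $c^*_{j,l}$ have distinct degrees, so at least one of the polynomials in parentheses is nonzero. The relation extends to $\mathcal O$ by analyticity, which contradicts independence.
\end{proof}

From the functions $\varphi_g$ and $\wt\varphi_g$, select a basis $\chi=(\chi_1,\dots,\chi_m)'$ of their joint span over $\Cx(\xi)$. Then
\[
\varphi=A\chi,\qquad\wt\varphi=\wt A\chi
\]
for matrices $A$ and $\wt A$ over $\Cx(\xi)$, of sizes $r\times m$ and $\wt r\times m$. A structure satisfies Assumption~\ref{as:nd}(i) exactly when its matrix has full row rank. The proof has four steps.

\medskip\noindent\emph{Step 1. We remove $\chi$ from the observational equivalence.} By \eqref{eq:obs}, for almost every $x$ and all $\xi$,
\begin{equation}\label{eq:equiv}
\psi(x,x'\xi)'\varphi(\xi)=\wt\psi(x,x'\xi)'\wt\varphi(\xi).
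\end{equation}
Let $\mathcal O_1\subseteq\mathcal O$ be the set where a common denominator of $A$ and $\wt A$ is nonzero. Fix $\xi_0\in\mathcal O_1$, and take the polynomials $\pi_d$ of Lemma~\ref{lem:lines}.

The rational function $(x,w)\mapsto\pi_d(Q_xw)$ is not identically zero. Indeed, take $w$ with $\pi_d(w)\ne0$. Since $T>p$, there is an $x$ of rank $p$ with $x'w=0$, and then $Q_xw=w$. By Assumption~\ref{as:design} and Fubini's theorem, for almost every $x$ there is thus a vector $v\in\ker x'$ with $\pi_d(v)\ne0$ for all $d$.

Along the line $\xi_0+tv$, the vector $x'\xi$ is constant and equal to $u=x'\xi_0$. So \eqref{eq:equiv} gives, for small $t$,
\[
\big[\psi(x,u)'A(\xi_0+tv)-\wt\psi(x,u)'\wt A(\xi_0+tv)\big]\chi(\xi_0+tv)=0.
\]
The row vector in brackets is rational in $t$ and regular at $t=0$. After clearing denominators, Lemma~\ref{lem:lines} shows that it is zero. Set $t=0$, let $\xi_0$ range over a countable dense subset of $\mathcal O_1$, and use continuity in $\xi$. We obtain, for almost every $x$ and all $\xi\in\mathcal O_1$,
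\begin{equation}\label{eq:formal}
\psi(x,x'\xi)'A(\xi)=\wt\psi(x,x'\xi)'\wt A(\xi).
\end{equation}

\medskip\noindent\emph{Step 2. If $a(x,\xi)$ is an $r$-vector of rational functions and $\psi(x,x'\xi)'a(x,\xi)=0$ for almost every $(x,\xi)$, then $a=0$.} We may assume that $a$ is polynomial. Suppose that $a\ne0$, and put
\[
b(x,u,w)=a\big(x,\ x(x'x)^{-1}u+Q_xw\big).
\]
This rational vector is nonzero, because $b(x,x'\xi,\xi)=a(x,\xi)$. For $x$ of rank $p$, the map $(u,w)\mapsto\xi=x(x'x)^{-1}u+Q_xw$ is linear and onto, so preimages of null sets are null. It also satisfies $x'\xi=u$. Hence $\psi(x,u)'b(x,u,w)=0$ for almost every $(x,u,w)$.

By Fubini's theorem we can fix $w$ such that this holds for almost every $(x,u)$ and $b(\cdot,\cdot,w)\neq0$. Multiplying by a power of $\det(x'x)$ gives a polynomial relation that contradicts Assumption~\ref{as:nd}(ii).

\medskip\noindent\emph{Step 3. The matrix $\wt A$ has full row rank.} In case (a) this is assumed. In case (b), let $a$ be a vector over $\Cx(\xi)$ with $\wt Aa=0$. By \eqref{eq:formal} and Step 2, $Aa=0$. Thus $\ker\wt A\subseteq\ker A$, and
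\[
\wt r\ge\rank\wt A\ge\rank A=r\ge\wt r.
\]
This also proves that $\wt r=r$ in case (b).

\medskip\noindent\emph{Step 4. The two representations differ by a constant matrix.} Let $\wt A^{-}$ be a right inverse of $\wt A$ over $\Cx(\xi)$, and let $B=A\wt A^{-}$. By \eqref{eq:formal}, for almost every $x$ and all $\xi$ in a fixed open set of full measure,
\begin{equation}\label{eq:B}
\wt\psi(x,x'\xi)'=\psi(x,x'\xi)'B(\xi).
\end{equation}
Substituting \eqref{eq:B} into \eqref{eq:formal} and applying Step 2 to each column gives $A=B\wt A$. Hence $\varphi=B\wt\varphi$.

Fix $w\in\R^T$, and replace $\xi$ by $\xi+tQ_xw$ in \eqref{eq:B}. This leaves $x'\xi$ unchanged, so only $B$ depends on $t$. Differentiating at $t=0$ gives
\[
\psi(x,x'\xi)'\sum_{k=1}^T(Q_xw)_k\,\partial_kB(\xi)=0.
\]
By Step 2, the rational matrix $\sum_k(Q_xw)_k\partial_kB(\xi)$ is identically zero in $(x,\xi)$. Evaluating it at an $x$ of rank $p$ with $x'w=0$ gives $\sum_kw_k\partial_kB=0$. As $w$ is arbitrary, $B$ is constant.

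By continuity, $\varphi=B\wt\varphi$ on $\R^T$, and $\wt\psi(x,u)'=\psi(x,u)'B$ for almost every $x$ and all $u$. Therefore
\[
\wt\psi(x,u)'\wt\varphi(\xi)=\psi(x,u)'B\wt\varphi(\xi)=\psi(x,u)'\varphi(\xi)\qquad\text{for all }(u,\xi).
\]
By \eqref{eq:joint}, the conditional distributions of $(\beta,D)$ given $X$ agree, so $\wt P=P$. The last statement of the theorem follows from (b), with $P$ taken to be the structure with weakly more types. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

The shifts replace $\varphi_g$ by $e^{\ii\mu_g'\xi}\varphi_g$ and $\psi_g$ by $e^{\ii\gamma_g'u}\psi_g$. Since $\varphi_g\ne0$ near the origin, independence of exponentials shows that the family $\{e^{\ii\mu'\xi}\varphi_g:\mu\in\R^T\}$ is linearly independent over $\Cx(\xi)$. So at most $g-1$ of its members lie in the span of the $g-1$ functions already chosen. Avoiding these at each step gives Assumption~\ref{as:nd}(i).

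Under Assumption~\ref{as:design}, measurable functions of $(x,u)$ modulo null sets form a vector space over $\Cx(x,u)$. Suppose that $\sum_la_l(x,u)e^{\ii\gamma_l'u}\psi_g(x,u)=0$ almost everywhere, for polynomials $a_l$ and distinct vectors $\gamma_l$. On a set of $x$ of positive probability, $\psi_g(x,0)>0$, so that $\psi_g(x,u)\ne0$ for small $u$. For almost every such $x$, independence of exponentials gives $a_l(x,\cdot)=0$. These $x$ have positive Lebesgue measure, so $a_l=0$. The family $\{e^{\ii\gamma'u}\psi_g:\gamma\in\R^p\}$ is thus linearly independent, and the same count gives Assumption~\ref{as:nd}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:dim} and Corollary~\ref{cor:order}}\label{app:dim}

Steps 1 to 3 prove the upper bound, and Step 4 proves the lower bound. Let $P$ and $\wt P$ be observationally equivalent and satisfy Assumption~\ref{as:dim}, with a common constant $c$.

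\medskip\noindent\emph{Step 1. We construct a subspace $V$ with $\dim V\le2q+1$.} There is a set $\mathcal X$ with $F_X(\mathcal X)=1$ such that the following hold for each $x\in\mathcal X$. The rank of $x$ is $p$, and the two conditional distributions of $Y$ given $X=x$ agree. Under $P$, given $X=x$, the variable $e^{c\|D\|}$ is integrable and a.s.\ $m(s)\in L(s)$ for all rational $s$ with $\|s\|<c$. The same is true under $\wt P$, with $\wt L(s)$.

For $x\in\mathcal X$ and $u\in\R^p$, the function
\[
M_{x,u}(z)=\E[e^{\ii u'\beta+z'D}\mid X=x]
\]
is holomorphic on the connected set $\Omega=\{z\in\Cx^T:\|\operatorname{Re}z\|<c\}$. Write $Jf=(f,\nabla f')'\in\Cx^{1+T}$. For rational $s$ with $\|s\|<c$, iterated expectations give
\[
JM_{x,u}(s)=\E\Big[e^{\ii u'\beta}\,\E[e^{s'D}\mid X,\beta]\,\big(1,m(s)'\big)'\ \Big|\ X=x\Big]\in S(s),
\]
where $S(s)$ is the complex span of $\{1\}\times L(s)$ and has dimension at most $q+1$. Likewise $J\wt M_{x,u}(s)\in\wt S(s)$.

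Let $\mathcal F$ be the complex span of all the $M_{x,u}$ and $\wt M_{x,u}$. Put $E(z)=\{Jf(z):f\in\mathcal F\}$ and $k=\max_{z\in\Omega}\dim E(z)$. Choose $f_1,\dots,f_k\in\mathcal F$ such that $Jf_1,\dots,Jf_k$ are independent at some point. A nonzero holomorphic function on $\Omega$ cannot vanish on a nonempty relatively open subset of $\R^T\cap\Omega$ or of $\ii\R^T$. Applying this to a minor, we find a rational $s_0\in\R^T\cap\Omega$ at which $Jf_1,\dots,Jf_k$ are independent. Hence
\begin{equation}\label{eq:k}
k=\dim E(s_0)\le\dim\big(S(s_0)+\wt S(s_0)\big)\le2q+2.
\end{equation}
The space $E(s_0)$ is closed under conjugation, which replaces $u$ by $-u$. It contains $JM_{x,0}(s_0)$, whose first coordinate is positive. So $\{v\in\Cx^T:(0,v')'\in E(s_0)\}$ is the complexification of a real subspace $V$ of dimension $k-1$.

\medskip\noindent\emph{Step 2. If $x\in\mathcal X$ and $\col(x)\cap V=\{0\}$, then $M_{x,u}=\wt M_{x,u}$ for all $u$.} The matrix
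\begin{equation}\label{eq:matrix}
\begin{pmatrix}f_1(z)&\cdots&f_k(z)&0\\ \nabla f_1(z)&\cdots&\nabla f_k(z)&x\end{pmatrix}
\end{equation}
has full column rank at $z=s_0$. It therefore has full column rank at $z_0=\ii\xi$ for a dense set of $\xi\in\R^T$. Fix such a $\xi$, and put $u=x'\xi$ and $\Delta=M_{x,u}-\wt M_{x,u}\in\mathcal F$. For real $v$ with $x'v=0$,
\[
M_{x,u}(z_0+\ii v)=\E[e^{\ii(\xi+v)'Y}\mid X=x],
\]
and similarly for $\wt M_{x,u}$. Hence $\Delta(z_0+\ii v)=0$.

Suppose that $\Delta$ is not identically zero. Let $H$ be the first nonzero homogeneous term in its Taylor series at $z_0$. Its degree $j$ is at least one, and $H$ vanishes on the complex kernel of $x'$.

Near $z_0$ the vectors $Jf_1(z),\dots,Jf_k(z)$ are independent, so they span $E(z)$. Thus, for $w\in\Cx^T$ and small $t\ne0$, the matrix with columns $Jf_1,\dots,Jf_k,t^{1-j}J\Delta$, evaluated at $z_0+tw$, has rank $k$. As $t\to0$, its last column tends to $(0,\nabla H(w)')'$. Rank cannot increase in the limit, so
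\[
\nabla H(w)\in V_0:=\{v\in\Cx^T:(0,v')'\in E(z_0)\}\qquad\text{for all }w.
\]
It follows that $H$ is invariant under translation by $V_0^\perp=\{a\in\Cx^T:a'v=0\text{ for all }v\in V_0\}$.

Since \eqref{eq:matrix} has full column rank at $z_0$, the space $V_0$ meets the complex column space of $x$ only at zero. Taking annihilators gives $V_0^\perp+\ker x'=\Cx^T$. But $H$ vanishes on $\ker x'$ and is invariant under $V_0^\perp$, so $H=0$, a contradiction.

Hence $M_{x,u}=\wt M_{x,u}$ on $\Omega$ for a dense set of $u$, and for all $u$ by continuity.

\medskip\noindent\emph{Step 3. Upper bound.} By Step 2, the conditional distributions of $(\beta,D)$ given $X=x$ agree whenever $x\in\mathcal X$ and $\col(x)\cap V=\{0\}$. Thus $d_{TV}(P,\wt P)\le\omega(V)$.

In the first case of the theorem, the upper bound is trivial. In the second case, $\omega(V)<1$ because $\dim V\le2q+1$. So some $x$ satisfies the hypothesis of Step 2, and $JM_{x,0}(s_0)=J\wt M_{x,0}(s_0)$ is a nonzero vector in $S(s_0)\cap\wt S(s_0)$. Then \eqref{eq:k} improves to $k\le2q+1$, which gives $\dim V\le2q$ as required.

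\medskip\noindent\emph{Step 4. Lower bound.} Now let $V$ be any subspace. Let $h(x)$ be the first nonzero column of the orthogonal projector onto $\{b:xb\in V\}$, or zero if there is none. Then $h$ is measurable, $Xh(X)\in V$, and $\Pr(h(X)\ne0)=\omega(V)$.

If $\dim V\le2q$, put $v_0=0$ and write $V=V_1\oplus V_2$, with both dimensions at most $q$. If instead $\dim V=2q+1$ and $\omega(V)=1$, then $Xh(X)\ne0$ a.s. By Fubini's theorem there is a unit vector $v_0\in V$ with $v_0'Xh(X)\ne0$ a.s. Rescale $h$ so that $v_0'Xh(X)=1$, and write $V\cap v_0^\perp=V_1\oplus V_2$, with both dimensions equal to $q$. In either case,
\[
Xh(X)=v_0+a_1(X)+a_2(X),\qquad a_1(X)\in V_1,\quad a_2(X)\in V_2.
\]
Let $\eta$ and $\varepsilon$ be standard normal vectors, independent of each other and of $X$. For $\tau>0$ define
\begin{equation}\label{eq:pair}
(\beta,D)=\big(\tau\eta,\ v_0+a_1(X)+\varepsilon\big),\qquad(\wt\beta,\wt D)=\big(h(X)+\tau\eta,\ -a_2(X)+\varepsilon\big).
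\end{equation}
Both pairs generate the same $Y$. Their tilted means are $s+v_0+a_1(X)$ and $s-a_2(X)$, so both satisfy Assumption~\ref{as:dim}. Both coefficient vectors have densities, and
\[
\Pr(\|\beta\|\le\sqrt\tau)-\Pr(\|\wt\beta\|\le\sqrt\tau)\to\omega(V)\qquad\text{as }\tau\to0.
\]
This proves the lower bound for the marginal distributions of $\beta$, and hence for the joint distributions. The theorem follows.

\medskip\noindent\emph{Proof of the corollary.} If $T>p+2q$ and $\dim V\le2q+1$, then $\dim V+p\le T$. The matrix formed by $x$ and a basis of $V$ then has full column rank outside the zero set of a nonzero polynomial in $x$. So $\omega(V)=0$, and $\delta_q=0$. If $T\le p+2q$, any subspace of dimension $T-p+1\le2q+1$ meets every $p$-dimensional subspace nontrivially, so $\delta_q=1$. \qed

\subsection{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

Let $P$ and $\wt P$ be observationally equivalent and satisfy Assumption~\ref{as:scale}. For $1\le j\le K$, let $\mathcal W_j$ be the sum of their two spaces of polynomials of degree $j$, and let $\mathcal W_0$ be the constants.

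For almost every $x$, no nonzero element of $\mathcal W_j$ vanishes on $\ker x'$. To see this, take a basis $f_1,\dots,f_m$ of $\mathcal W_j$ and points $w_1,\dots,w_m\in\R^T$ with $\det[f_a(w_b)]\ne0$. Since $m\le2r\le T-p$, some $x$ of rank $p$ is orthogonal to all the $w_b$. The rational function $x\mapsto\det[f_a(Q_xw_b)]$ is nonzero at that $x$, and so almost everywhere.

Fix $k\le K$. For $0\le j\le k$, let $\Delta_j(u,s)$ be the difference between the two structures in
\[
\binom kj\E[(u'\beta)^{k-j}(s'D)^j\mid X=x].
\]
For almost every $x$, iterated expectations give $\Delta_j(u,\cdot)\in\mathcal W_j$ for all $u$. Equality of the $k$th conditional moments of $s'Y$ gives $\sum_j\Delta_j(x's,s)=0$ for all $s$.

Suppose that some $\Delta_j$ is nonzero, and take the largest such $j$. Put $s=v+t\,x(x'x)^{-1}u$ with $v\in\ker x'$. Then $x's=tu$, and
\[
0=\sum_{l\le j}t^{k-l}\Delta_l(u,s).
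\]
Dividing by $t^{k-j}$ and letting $t\to0$ gives $\Delta_j(u,v)=0$ for all $u$ and all $v\in\ker x'$. Hence $\Delta_j=0$, a contradiction. So all conditional moments of order at most $K$ agree. A distribution with an exponential moment is determined by its moments, which gives the second claim.

Finally, let $r=1$ and $T=p+1$. Any two-dimensional $V=V_1\oplus V_2$, with $V_1$ and $V_2$ lines, has $\omega(V)=1$. Use \eqref{eq:pair} with $v_0=0$ and with $\varepsilon$ deleted. Each error is then a scalar function of $X$ times a fixed vector, so Assumption~\ref{as:scale} holds with $r=1$ for every $K$. The conditional means of $\beta$ and $\wt\beta$ differ a.s. \qed

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

\noindent\emph{Compactness.} By \eqref{eq:bound}, $\mathcal K$ is tight, and \eqref{eq:bound} is preserved under weak limits. It remains to show that the restriction on dependence is preserved.

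In the model with types, pass to a subsequence along which the distribution of $(X,\beta,D,G)$ converges. For each type with positive limiting probability, the conditional distributions converge, and a weak limit of product measures is a product measure. The other types can be discarded. Analyticity of the $\varphi_g$ follows from \eqref{eq:bound}.

In the other model, fix $s$ with $\|s\|<c$, and consider the vectors
\[
\E\big[h(X,\beta)e^{s'D}(1,D')'\big],\qquad h\text{ real, bounded and continuous}.
\]
A fixed vector is orthogonal to all of them if and only if it is a.s.\ orthogonal to $(1,m(s)')'$. So Assumption~\ref{as:dim}(ii) says exactly that any $q+2$ of these vectors are linearly dependent. By \eqref{eq:bound} the integrands are uniformly integrable, so each vector is weakly continuous in $P$. Linear dependence is preserved in the limit.

Thus $\mathcal K$ is weakly compact. The map $P\mapsto\phi_P$ is continuous into $L^2(\nu)$, by the continuous mapping theorem and dominated convergence. Hence $\widehat P_n$ exists.

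\medskip\noindent\emph{Part (a).} We have $\E[d_n(P_0)^2]\le1/n$, and changing one observation changes $d_n(P_0)$ by at most $2/n$. By the inequality of \citet{McDiarmid1989}, a function of $n$ independent variables with differences bounded by $2/n$ exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. Taking $t=\sqrt{2\log(1/\alpha)/n}$ proves (a). With $\alpha=n^{-2}$, the Borel--Cantelli lemma shows that, almost surely, $P_0\in\mathcal C_n(n^{-2})$ for all large $n$. In particular $d_n(P_0)\to0$. We work on this event.

\medskip\noindent\emph{Part (b).} Take any sequence $P_n\in\mathcal C_n(\alpha)\cup\{\widehat P_n\}$. Then $d_n(P_n)\to0$, so $\phi_{P_n}\to\phi_{P_0}$ in $L^2(\nu)$. Every weak limit point of $P_n$ lies in $\mathcal K$ and is observationally equivalent to $P_0$, so it equals $P_0$. By compactness, $P_n\to P_0$ weakly. Weak convergence to a continuous distribution function is uniform. Since the sequence was arbitrary, (b) follows.

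\medskip\noindent\emph{Part (c).} For large $n$, the set $\mathcal C_n(n^{-2})$ for $r=r_0$ contains $P_0$. By Theorem~\ref{thm:types}(b), no structure with fewer than $r_0$ types is observationally equivalent to $P_0$. By compactness, the $L^2(\nu)$ distance between $\phi_P$ and $\phi_{P_0}$ is bounded away from zero over such structures satisfying \eqref{eq:bound}. So for $r<r_0$ the set $\mathcal C_n(n^{-2})$ is empty for all large $n$. \qed

\begin{thebibliography}{99}

\bibitem[Ahn et al.(2013)]{AhnLeeSchmidt2013}
Ahn, S.~C., Y.~H. Lee, and P.~Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.

\bibitem[Arellano and Bonhomme(2012)]{ArellanoBonhomme2012}
Arellano, M. and S.~Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.

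\bibitem[Beran and Millar(1994)]{BeranMillar1994}
Beran, R. and P.~W. Millar (1994). Minimum distance estimation in random coefficient regression models. \emph{Annals of Statistics} 22, 1976--1992.

\bibitem[Bochner and Martin(1948)]{BochnerMartin1948}
Bochner, S. and W.~T. Martin (1948). \emph{Several Complex Variables}. Princeton University Press.

\bibitem[Bonhomme and Manresa(2015)]{BonhommeManresa2015}
Bonhomme, S. and E.~Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.

\bibitem[Botosaru and Powell(2026a)]{BP2026a}
Botosaru, I. and J.~L. Powell (2026a). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

\bibitem[Botosaru and Powell(2026b)]{BP2026b}
Botosaru, I. and J.~L. Powell (2026b). Moments of random coefficients in short panels. arXiv:2608.31085.

\bibitem[Chamberlain(1992)]{Chamberlain1992}
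Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

\bibitem[Chamberlain(2022)]{Chamberlain2022}
Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

\bibitem[Graham and Powell(2012)]{GrahamPowell2012}
Graham, B.~S. and J.~L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.

\bibitem[Gretton et al.(2012)]{Gretton2012}
Gretton, A., K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13, 723--773.

\bibitem[Hall and Zhou(2003)]{HallZhou2003}
Hall, P. and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Annals of Statistics} 31, 201--224.

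\bibitem[Henry et al.(2014)]{HenryKitamuraSalanie2014}
Henry, M., Y.~Kitamura, and B.~Salani\'e (2014). Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics} 5, 123--144.

\bibitem[Huang(1999)]{Huang1999}
Huang, X. (1999). On a linearity problem for proper holomorphic maps between balls in complex spaces of different dimensions. \emph{Journal of Differential Geometry} 51, 13--33.

\bibitem[Kasahara and Shimotsu(2009)]{KasaharaShimotsu2009}
Kasahara, H. and K.~Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica} 77, 135--175.

\bibitem[Kitamura and Laage(2018)]{KitamuraLaage2018}
Kitamura, Y. and L.~Laage (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

\bibitem[Lee(2026)]{Lee2026}
Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

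\bibitem[McDiarmid(1989)]{McDiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem[Song et al.(2026)]{SongLeeNg2026}
Song, M., S.~Lee, and S.~Ng (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

\end{thebibliography}

\end{document}
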